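# For Binary Input and Poisson Broadcast Channels, the UV Outer Bound Is Tight Only If Superposition Coding Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every two-receiver broadcast channel with binary input, and for every two-receiver Poisson broadcast channel, the UV outer bound on a weighted sum rate is achievable if and only if superposition coding achieves it. Hence, whenever Marton's inner bound and the UV bound differ, the UV bound is strictly larger than the capacity region. We also show that Marton's bound is correct to first order when the two receivers approach a common channel with positive transition probabilities and positive capacity. The same holds for the Poisson channel as the dark noise grows, for all gains and all weights. Both results follow from a new outer bound, proved with an auxiliary receiver whose channel depends on the two messages.

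## I. Introduction

The Poisson broadcast channel (P-BC) models optical transmission from one source to two photon counters. Following Wyner [1], Lapidoth, Telatar, and Urbanke [2] reduced it to a limit of binary input channels and found when it is degraded. Kim, Nachman, and El Gamal [3] showed that superposition coding [4] is optimal for most of its parameter values. For the remaining values they observed numerically a gap between Marton's inner bound [5] and the UV outer bound [6]. Geng, Nair, Shamai, and Wang [7] had found the same alternative for binary input channels with symmetric outputs, and [3] closes by asking about general binary input channels.

A gap between two bounds does not say which of them is loose, and either one can be. Geng, Gohari, Nair, and Yu [8] gave a product channel for which the UV bound is loose. The auxiliary receiver bounds of Gohari and Nair [9] and of Gohari, Liu, and Nair [10], [11] improve on it for further particular channels and for sums of channels. Huang, Liu, and Liu [12] showed that Marton's bound can be loose, and left the binary input case open. The capacity formula of Salek and Smith [13] has unbounded auxiliary alphabets and does not decide these comparisons.

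This paper establishes two results on the gap, for private messages.

1. For every binary input channel, including the P-BC, a weighted sum capacity equals its UV bound only if superposition coding attains that bound (Theorem 2). Thus the alternative observed in [3] and [7] always holds, and in every gap the outer bound is loose.
2. When the receivers are similar and satisfy a nondegeneracy condition, the distance from Marton's bound to capacity is of smaller order than the difference between the receivers (Theorem 3). For the P-BC with large dark noise this gives the first-order term of the sum capacity inside the gap (Corollary 2).

Both results rest on one fact about codes. If the messages are nearly independent given the output of a nondegenerate channel, then almost every input bit can be predicted from the other outputs together with a single message. The proof uses an auxiliary receiver, as in [9], but ours is not a fixed channel from the input. It depends on the posterior probabilities of each input bit given each message. Passing from a small conditional mutual information to a per-letter statement is in the spirit of the wringing technique of Dueck [14] and Ahlswede [15].

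Section II reviews the known bounds. Section III proves the wringing lemma, and Section IV derives the new outer bound. Sections V and VI contain the two main results. Section VII notes what remains open.

## II. Inner and outer bounds

Logarithms are natural and $\bar u=1-u$. A *binary input BC* means either a discrete memoryless broadcast channel (DM-BC) with input alphabet $\{0,1\}$ and finite outputs, or a P-BC.

In the P-BC the input is $X(t)\in[0,1]$, and receiver $i$ observes a Poisson process of rate $A_i(X(t)+s_i)$. The *binary P-BC* uses on-off inputs in slots of length $\Delta$ and reports whether a photon arrives in each slot. The capacity region of the P-BC is the limit, as $\Delta\to0$, of $1/\Delta$ times that of the binary P-BC [2], [3].

Let $I_i(q)=I(X;Y_i)$ for $X\sim\mathrm{Bern}(q)$. For the P-BC we use the limit per unit time,
$$I_i(q)=A_i\big[q(1+s_i)\log(1+s_i)+\bar q s_i\log s_i-(q+s_i)\log(q+s_i)\big],$$
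which is approached uniformly in $q$. Let $C_i=I_i(q_i)$ be the maximum of $I_i$, and put
$$C=\max\{C_1,C_2\},\qquad f=I_1-I_2,\qquad \|f\|=\max|f|.$$
We assume $C_1,C_2>0$, since otherwise all the bounds coincide. Then $I_i$ is continuous and strongly concave on $[0,1]$, analytic on $(0,1)$, and zero at both ends. The upper concave envelope is denoted by $\mathfrak C$.

**Superposition coding.** A pair $(R_1,R_2)$ is achievable if, for some $p(u,x)$,
$$R_2\le I(U;Y_2),\qquad R_1+R_2\le\min\{I(U;Y_2)+I(X;Y_1|U),\ I(X;Y_1)\},\tag{1}$$
or if the same holds with the receivers exchanged.

**Randomized time division** [16]. Choose $p(w,x)$ and assign each value of $W$ to one receiver. Let $r_i$ be the sum of $p(w)I(X;Y_i|W=w)$ over the values assigned to receiver $i$. A pair is achievable if
$$R_i\le I(W;Y_i)+r_i\ \ (i=1,2),\qquad R_1+R_2\le\min_i I(W;Y_i)+r_1+r_2.\tag{2}$$
For binary inputs this is all of Marton's region [17], [18].

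**The UV bound** [6]. We describe each auxiliary random variable by the posterior probability of $X=1$ that it induces. Every achievable pair satisfies
$$R_1\le I_1(q)-\mathsf E I_1(P_1),\tag{3a}$$
$$R_2\le I_2(q)-\mathsf E I_2(P_2),\tag{3b}$$
$$R_1+R_2\le I_1(q)-\mathsf E f(P_1),\tag{3c}$$
$$R_1+R_2\le I_2(q)+\mathsf E f(P_2)\tag{3d}$$
for some random variables $P_1,P_2\in[0,1]$ with a common mean $q$.

For $0\le\lambda\le1$, let
$$\mathsf S_\lambda\le\mathsf M_\lambda\le\mathsf C_\lambda\le\mathsf U_\lambda$$
be the maxima of $\lambda R_1+R_2$ over the superposition region, the region (2), the capacity region, and the region (3). Exchanging the receivers covers all other weights.

## III. Sensitive receivers and a wringing lemma

We first isolate the property of a single channel that the converse uses.

**Definition 1.** A binary input channel $X\to T$ is *$\kappa$-sensitive at $0$* if for each $D\in[0,1]$ there is a channel $Q_D$ from $\{0,1\}\times[0,1]^2$ to a finite set with the following property. Let $X,W_0,W_1,W_2$ be any finite random variables such that $P_i=\mathsf P\{X=1|W_i\}$ satisfy $\mathsf E[\bar XP_1P_2]=D$. Let $J$ be the output of $Q_D$ with input $Z=(X,P_1,P_2)$, and put $\Gamma(W)=I(Z;J|W)-I(X;T|W)$. Then
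$$\Gamma(W_1)+\Gamma(W_2)-\Gamma(W_0)\le-\kappa D^2.\tag{4}$$

Sensitivity at $1$ is defined by relabeling the input. A Poisson receiver is $\kappa$-sensitive if its binary version is $\kappa\Delta$-sensitive for all small $\Delta$. *Sensitive* means $\kappa$-sensitive for some $\kappa>0$.

Call a receiver a *Z-channel revealing $x$* if, after outputs with equal likelihood ratios are merged, it has two outputs, one possible only under input $x$ and one possible under both inputs. A Poisson receiver without dark noise is a Z-channel revealing $1$.

**Lemma 1.**

1. A receiver with positive capacity is sensitive at $x$ unless it is a Z-channel revealing $x$.
2. A channel with positive capacity and positive transition probabilities has a neighborhood on which one $\kappa>0$ works at both inputs.
3. A Poisson receiver with gain $A$ and dark noise $s\ge1$ is $(10^{-4}A/s)$-sensitive at both inputs.

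The Appendix proves this lemma. Below, $T_{\setminus k}$ denotes $T^n$ without its $k$th letter.

**Lemma 2 (wringing).** Let $X^n$ be a function of finite random variables $M=(M_1,M_2)$. Let $T^n$ be its output through a memoryless channel that is $\kappa$-sensitive at $x$ and has capacity at most $C$. Put $P_{ik}=\mathsf P\{X_k=1|M_i,T_{\setminus k}\}$. If $I(M_1;M_2|T^n)\le\epsilon nC$ with $0<\epsilon<1$, then
$$\frac1n\sum_{k=1}^n\mathsf E\Big[1\{X_k=x\}\min_i|X_k-P_{ik}|\Big]\le\Big(\frac{3C}{\kappa\log(1/\epsilon)}\Big)^{1/6}.\tag{5}$$

*Proof.* Take $x=0$ and denote the left side of (5) by $\Omega$. Erase each output independently with probability $\delta$. Let $\mathcal E$ be the erased set, and let $\tilde T$ consist of $\mathcal E$ and the remaining outputs. For $k\in\mathcal E$ put $\tilde P_{ik}=\mathsf P\{X_k=1|M_i,\tilde T\}$, and define
$$D(\delta)=\frac1{n\delta}\mathsf E\sum_{k\in\mathcal E}\bar X_k\tilde P_{1k}\tilde P_{2k}.$$

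Choose $k$ uniformly and condition on $k\in\mathcal E$. Since $\tilde P_{ik}$ is a conditional expectation of $P_{ik}$, we have $\mathsf E[P_{ik}/\tilde P_{ik}]\le1$, with $0/0=0$. Hölder's inequality gives
$$\Omega\le\mathsf E\big[\bar X_k(P_{1k}P_{2k})^{1/3}\big]\le\Big(\mathsf E\frac{P_{1k}}{\tilde P_{1k}}\cdot\mathsf E\frac{P_{2k}}{\tilde P_{2k}}\cdot D(\delta)\Big)^{1/3}\le D(\delta)^{1/3}.\tag{6}$$

We now replace the erased outputs. For each value of $\mathcal E$ and each $k\in\mathcal E$, send $(X_k,\tilde P_{1k},\tilde P_{2k})$ through the channel of Definition 1 with parameter $D_{\mathcal E,k}=\mathsf E[\bar X_k\tilde P_{1k}\tilde P_{2k}|\mathcal E]$. Use independent noise, and call the outputs $J=(J_k)_{k\in\mathcal E}$.

For any random variable $O$, the chain rule gives
$$\begin{aligned}I(M_1;M_2|\tilde T,O)={}&I(M_1;M_2|\tilde T)+I(M;O|M_1,\tilde T)\\&+I(M;O|M_2,\tilde T)-I(M;O|\tilde T).\end{aligned}\tag{7}$$
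We compare $O=J$ with $O=T_{\mathcal E}$. Let
$$m(\delta)=\frac1n\sum_{k=1}^n\sum_{i=1}^2I(X_k;T_k|M_i,\tilde T,k\in\mathcal E)\in[0,2C].$$
Differentiating in the erasure probability, as in the area theorem [19], gives
$$\sum_iI(M;T_{\mathcal E}|M_i,\tilde T)=n\int_0^\delta m(u)\,du.$$
Write $\Gamma_k$ for the quantity $\Gamma$ at letter $k$, given $\mathcal E$. The $J_k$ are independent given $(M,\tilde T)$, so
$$\sum_iI(M;J|M_i,\tilde T)\le n\delta m(\delta)+\mathsf E\sum_{k\in\mathcal E}\big[\Gamma_k(M_1,\tilde T)+\Gamma_k(M_2,\tilde T)\big].$$
Replacing one letter at a time gives
$$I(M;J|\tilde T)-I(M;T_{\mathcal E}|\tilde T)=\mathsf E\sum_{k\in\mathcal E}\Gamma_k(W_{0k}).$$
Here $W_{0k}$ consists of $\tilde T$, the $T_l$ with $l\in\mathcal E$ and $l<k$, and the $J_l$ with $l\in\mathcal E$ and $l>k$.

Subtract the two instances of (7) and apply (4). Since $\mathsf E\sum_{k\in\mathcal E}D_{\mathcal E,k}^2\ge n\delta D(\delta)^2$, we obtain
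$$0\le I(M_1;M_2|\tilde T,J)\le\epsilon nC+n\delta m(\delta)-n\int_0^\delta m(u)\,du-\kappa n\delta D(\delta)^2.$$
Put $\hat m(\delta)=\delta^{-1}\int_0^\delta m(u)\,du$. By (6),
$$\kappa\Omega^6\le\frac{\epsilon C}{\delta}+\delta\,\hat m'(\delta).$$
Integrating against $d\delta/\delta$ over $[\epsilon,1]$ gives $\kappa\Omega^6\log(1/\epsilon)\le C+2C$. ∎

## IV. A new outer bound

The UV bound places no joint restriction on $P_1$ and $P_2$ beyond their common mean. The next theorem adds such restrictions. Its variable $S$ is a position on a path of channels from receiver 1 to receiver 2. Define the events
$$\mathcal N_1(\tau)=\{S\le\tau\},\qquad\mathcal N_2(\tau)=\{S\ge1-\tau\}.$$

**Theorem 1.** Let $(R_1,R_2)$ lie in the capacity region of a binary input BC. Then there is a random vector $(S,X,P_1,P_2)$ satisfying (3), with $S$ uniform on $[0,1]$, $X\sim\mathrm{Bern}(q)$, and $\mathsf E[X|S,P_i]=P_i$. Moreover, the following hold for $\{i,j\}=\{1,2\}$ and $0<\tau\le1/2$.

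1. If receiver $i$ is $\kappa$-sensitive at $x$ and $0<2\tau\|f\|<C$, then
$$\mathsf E\Big[1\{X=x\}\min_l|X-P_l|\ \Big|\ \mathcal N_i(\tau)\Big]\le\Big(\frac{6C}{\kappa\log\big(C/(2\tau\|f\|)\big)}\Big)^{1/6}.$$
2. $R_1+R_2\le I_i(q)+\mathsf E[I_j(P_i)\,|\,\mathcal N_i(\tau)]+\tau\|f\|$.
3. If $R_i=I_i(q)-\mathsf EI_i(P_i)$, then $P_i$ is independent of $S$.

*Proof.* Take a sequence of codes whose rates approach $(R_1,R_2)$ and whose error probabilities vanish. For the P-BC, take codes for the binary P-BC with $\Delta\to0$, and divide all information quantities by $\Delta$. The normalized functions $I_i$ converge uniformly and are uniformly strongly concave, so the argument below applies in both cases.

Let $\Theta_1,\dots,\Theta_n$ be independent and uniform on $[0,1]$. For $a,b\ge0$ with $a+b\le1$, let $T(a,b)$ be the observation whose $k$th letter shows $\Theta_k$ together with

- $Y_{1k}$, if $\Theta_k>1-a$;
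- $Y_{2k}$, if $\Theta_k<b$;
- an erasure otherwise.

For $V\in\{\emptyset,M_1,M_2\}$, put
$$H_V(a,b)=\frac1nI(X^n;T(a,b)|V),\qquad\pi_{V,k}(a,b)=\mathsf P\{X_k=1|V,T_{\setminus k}(a,b)\}.$$
With $K$ uniform on $\{1,\dots,n\}$, differentiation gives
$$\partial_aH_V=\mathsf EI_1(\pi_{V,K}),\qquad\partial_bH_V=\mathsf EI_2(\pi_{V,K}).\tag{8}$$
By concavity of $I_i$, both derivatives are nonincreasing in $a$ and in $b$.

Let $S$ be independent and uniform, $X=X_K$, and $P_i=\pi_{M_i,K}(1-S,S)$. Pass to a subsequence along which the law of $(S,X,P_1,P_2)$ converges weakly. The identities $\mathsf E[X|S,P_i]=P_i$ pass to the limit. So do expectations of continuous functions conditioned on $\mathcal N_i(\tau)$. By symmetry it suffices to treat $i=1$. Write $H=H_{M_1}$.

Fano's inequality gives
$$R_1\le I_1(q)-H(1,0)+o(1),\qquad R_2\le H(0,1)+o(1).\tag{9}$$
By (8), $H(1,0)-H(0,1)=\mathsf Ef(P_1)$, and
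$$\Lambda:=H(1,0)-\mathsf EI_1(P_1)=\int_0^1\big[\partial_aH(a,0)-\partial_aH(a,1-a)\big]da\ge0.\tag{10}$$
These facts give (3a) and (3c).

*Part 1.* Let $s\le\tau$ and $T=T(1-s,s)$. By (8), the quantity $\frac1nI(M_1;T)=H_\emptyset-H$ changes with $s$ at rate at most $2\|f\|$. Receiver 1 decodes $M_1$, so
$$\frac1nI(M_1;M_2|T)\le2\tau\|f\|+o(1).$$
The channel to $T$ uses receiver 1 with probability at least $1/2$ and shows which receiver it used. Applying $Q_D$ on that branch shows that it is $(\kappa/2)$-sensitive at $x$. Its capacity is at most $C$. Apply Lemma 2 and average over $s\le\tau$.

*Part 2.* Adjoin to $T(1-s,s)$ a conditionally independent copy of $Y_2^n$. The chain rule gives
$$H(0,1)\le H(1-s,s)+\mathsf E[I_2(P_1)|S=s].$$
Also $H(1-s,s)\le H(1,0)+s\|f\|$. Substitute these in (9) and average over $s\le\tau$.

*Part 3.* The hypothesis and (9) give $\Lambda\to0$. Fix $\tau<1/2$. Then
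$$\int_0^\tau\big[\partial_bH(0,b)-\partial_bH(1-\tau,b)\big]db=\int_0^{1-\tau}\big[\partial_aH(a,0)-\partial_aH(a,\tau)\big]da\le\Lambda,\tag{11}$$
because both integrals equal $H(0,\tau)+H(1-\tau,0)-H(1-\tau,\tau)$.

Put $v(a,b)=\mathsf E[\pi_{M_1,K}(a,b)^2]$. For nested observations, the increase in $v$ is the mean square distance between the two posteriors. By strong concavity, it is at most a constant times the decrease in either derivative in (8). Hence (10) and (11) give
$$\int_0^1[v(a,1-a)-v(a,0)]\,da\to0,\qquad\int_0^\tau[v(1-\tau,b)-v(0,b)]\,db\to0.$$
Since $v$ is nondecreasing in each argument,
$$v(1-\tau,0)\le v(0,\tau)+o(1)\le\frac1\tau\int_0^\tau v(a,1-a)\,da+o(1)\le v(\tau,0)+o(1).$$
It follows that $\int_\tau^{1-\tau}[v(a,1-a)-v(\tau,0)]\,da\to0$. Thus on $\{\tau\le S\le1-\tau\}$, the mean square distance from $P_1$ to $\pi_{M_1,K}(\tau,0)$ vanishes. The latter variable is independent of $S$. As $\tau$ is arbitrary, $P_1$ is independent of $S$ in the limit. ∎

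## V. Tightness of the UV bound

Lemma 1 leaves out Z-channels. For them we use the inequality of Geng, Jog, Nair, and Wang [17]: if $X$ is binary and $(U,V)\to X\to(Y_1,Y_2)$, then
$$I(U;Y_i)+I(V;Y_j)-I(U;V)\le\max\{I(X;Y_1),I(X;Y_2)\}.\tag{12}$$

**Lemma 3.** Let receiver $i$ be a Z-channel revealing $1$, and let $g=I_i-I_j$. Then $(q/r)g(r)\le\max\{g(q),0\}$ for $0<q\le r\le1$.

*Proof.* Let $p$ be the probability of the revealing output under input $1$. Take $X=UV$, where $U,V$ are binary and
$$\mathsf P\{V=1\}=\frac qr,\qquad\mathsf P\{U=1|V=1\}=r,\qquad\mathsf P\{U=1|V=0\}=\frac{r\bar p}{1-rp}.$$
Then $U$ and $V$ are independent given $Y_i$. Hence
$$I(U;Y_i)-I(U;V)=I(U;Y_i|V)=(q/r)I_i(r).$$
Also $I(V;Y_j)=I_j(q)-(q/r)I_j(r)$. Now apply (12). For the P-BC, let $\Delta\to0$. ∎

**Theorem 2.** For every binary input BC and every $0\le\lambda\le1$,
$$\mathsf C_\lambda=\mathsf U_\lambda\quad\text{if and only if}\quad\mathsf S_\lambda=\mathsf U_\lambda.$$
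In particular, $\mathsf M_\lambda<\mathsf U_\lambda$ implies $\mathsf C_\lambda<\mathsf U_\lambda$. The UV region is the capacity region if and only if it is the convex hull of the superposition region.

*Proof.* The statement about regions follows from the first statement by comparing supporting lines. Only one direction of the first statement needs proof. Suppose that a pair $(R_1,R_2)$ in the capacity region has $\lambda R_1+R_2=\mathsf U_\lambda$.

If $f\ge0$, then (3) implies (1), and the case $f\le0$ is symmetric. If one rate is zero, the pair lies in the superposition region. We may therefore assume that $f$ takes both signs and that $R_1,R_2>0$. Take $(S,X,P_1,P_2)$ from Theorem 1. Then $0<q<1$.

**Claim.** Let $g$ be continuous, zero at $0$ and $1$, and positive somewhere. Suppose that $P_j$ maximizes $\mathsf Eg(P_j)$ among variables with mean $q$. Then one of the following holds.

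- (a) $R_1+R_2\le I_i(q)$.
- (b) After possibly relabeling the input, receiver $i$ is a Z-channel revealing $1$. Moreover, there are $c>0$ and $r\ge q$ such that $g(u)\le cu$ for all $u$, $g(r)=cr$, and $\mathsf Eg(P_j)=cq$.

To prove the claim, let $\ell$ be a supporting line of $\mathfrak C[g]$ at $q$. Then $g(P_j)=\ell(P_j)$ almost surely. The values $\ell(0)$ and $\ell(1)$ are nonnegative and not both zero.

Suppose that $\ell(x)>0$ for some input $x$ at which receiver $i$ is sensitive. Then $|P_j-x|\ge\eta$ almost surely for some $\eta>0$. Part 1 of Theorem 1 gives
$$\mathsf E[P_i\bar P_i|\mathcal N_i(\tau)]=\mathsf E\big[1\{X=x\}|X-P_i|\ \big|\ \mathcal N_i(\tau)\big]\to0\qquad\text{as }\tau\to0.$$
Hence $\mathsf E[I_j(P_i)|\mathcal N_i(\tau)]\to0$, and Part 2 gives (a).

Otherwise, label the input so that $\ell(1)>0$. By Lemma 1, receiver $i$ is a Z-channel revealing $1$. It is then sensitive at $0$, so $\ell(0)=0$. Any $r\ge q$ in the support of $P_j$ gives (b). This proves the claim.

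Now fix $q$. The vectors of right-hand sides in (3) form a compact convex set, and the constraints $R_i\ge0$ are inactive at our optimum. Linear programming duality and the minimax theorem give multipliers $\beta_1,\beta_2,\theta_1,\theta_2\ge0$ for (3a)–(3d) with
$$\beta_1+\theta_1+\theta_2=\lambda,\qquad\beta_2+\theta_1+\theta_2=1.$$
Every constraint with a positive multiplier holds with equality. Among variables with mean $q$, $P_1$ maximizes the expectation of $-\beta_1I_1-\theta_1f$, and $P_2$ maximizes that of $-\beta_2I_2+\theta_2f$.

*Case 1: $\beta_1>0$.* Then $\beta_2>0$ as well, so (3a) and (3b) are equalities. By Part 3, each pair $(X,P_i)$ is independent of $S$.

For each $x$, at least one receiver is sensitive at $x$. Otherwise both are Z-channels revealing $x$, one is a degraded version of the other, and $f$ has one sign. If receiver $i$ is sensitive at $x$, then for $\eta>0$,
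$$\sum_{l=1}^2\mathsf P\{X=x,|P_l-x|\ge\eta\}-\mathsf P\{X=x\}\le\mathsf P\Big\{X=x,\min_l|P_l-x|\ge\eta\ \Big|\ \mathcal N_i(\tau)\Big\}.$$
By Part 1, the right side vanishes as $\tau\to0$.

Let $\nu$ be the sum of the laws of $P_1$ and $P_2$, restricted to $(0,1)$. Letting $\eta\to0$ gives $\int u\,d\nu\le q$ and $\int\bar u\,d\nu\le\bar q$. So atoms at $0$ and $1$ complete $\nu$ to a probability measure with mean $q$.

On the other hand, (3d) and equality in (3b) give $R_1\le\mathsf EI_1(P_2)$. Equality in (3a) then gives $I_1(q)\le\int I_1\,d\nu$. By strict concavity, $\nu$ is the unit mass at $q$. Therefore
$$(R_1,R_2)=(wI_1(q),\ \bar wI_2(q)),\qquad w=\mathsf P\{P_2=q\},$$
and $\mathsf U_\lambda\le\max\{\lambda C_1,C_2\}\le\mathsf S_\lambda$.

*Case 2: $\beta_1=0$ and $\theta_1>0$.* Apply the claim with $g=-f$, $j=1$, and $i=2$. Under (b), Lemma 3 forces $g(u)=cu$ on $[0,r]$. Analyticity then gives $g(1)=c$, which is false. So (a) holds, and $\mathsf U_\lambda\le R_1+R_2\le C_2\le\mathsf S_\lambda$.

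*Case 3: $\beta_1=\theta_1=0$.* Now $\mathsf U_\lambda=I_2(q)+\mathsf Eg(P_2)$ with $g=\lambda I_1-I_2$. If $g\le0$, then $\mathsf U_\lambda\le C_2\le\mathsf S_\lambda$. Otherwise apply the claim with $j=2$ and $i=1$.

Under (a), the inequalities (3b) and (3d) show that $(R_1,R_2)$ satisfies (1).

Under (b), let $U$ induce the posteriors $0$ and $r$, with mean $q$. Since $f(r)\ge g(r)>0$, Lemma 3 gives $(q/r)f(r)\le f(q)$. This says that $I(U;Y_1)\ge I(U;Y_2)$. So the pair $(I(X;Y_1|U),I(U;Y_2))$ satisfies (1). Its weighted sum is $I_2(q)+cq=\mathsf U_\lambda$. ∎

For the sum rate the criterion is explicit. Nair, Kim, and El Gamal [20] studied the related question of when superposition coding is optimal for skewed binary channels.

**Corollary 1.** Consider a binary input BC. Suppose that for some $\{i,j\}=\{1,2\}$,
$$I_i\ge I_j\text{ on }[0,1]\qquad\text{or}\qquad\mathfrak C[I_i-I_j](q_i)=(I_i-I_j)(q_i).\tag{13}$$
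Then $\mathsf S_1=\mathsf M_1=\mathsf C_1=\mathsf U_1$. In every other case,
$$\mathsf S_1<\mathsf M_1\le\mathsf C_1<\mathsf U_1.$$

*Proof.* We have $\mathsf S_1=C$. Suppose (13) holds with $i=1$. Under the first condition, (3c) gives $\mathsf U_1\le C_1$. Under the second, $f$ lies below its tangent $\ell$ at $q_1$. The concave function $I_2+\ell$ has zero derivative at $q_1$ and value $C_1$ there, so (3d) gives $\mathsf U_1\le C_1$.

Now suppose (13) fails and $C_1\ge C_2$. Assigning each value of $W$ in (2) to the better receiver gives
$$\mathsf M_1=\max_P\ \min\{I_1(q)+\mathsf Ef^-(P),\ I_2(q)+\mathsf Ef^+(P)\},\qquad q=\mathsf EP,\tag{14}$$
where $f^\pm=\max\{\pm f,0\}$. Some $P$ with mean $q_1$ has $\mathsf Ef(P)>f(q_1)$. Mix its law with a small amount of a law that has mean $q_1$ and charges $\{f<0\}$. Both terms in (14) then exceed $C_1$. Hence $\mathsf S_1<\mathsf M_1$, and Theorem 2 gives $\mathsf C_1<\mathsf U_1$. ∎

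**Remark 1.** If $f$ takes both signs, the tangent $\ell$ above is positive on $(0,1)$, which forces $C_2<C_1$. So the UV sum rate is loose whenever $C_1=C_2$ and neither receiver is more capable. This covers the skew-symmetric channel of [16] for every crossover probability in $(0,1)$, and the equal-capacity pairs for which [7] finds a gap.

**Remark 2.** Consider the P-BC with $A_1=\alpha$, $A_2=1$, and $0<s_1<s_2$. Let
$$g_1(u)=\frac{(1+s_2)\log\frac{1+s_2}{u+s_2}-1+u}{(1+s_1)\log\frac{1+s_1}{u+s_1}-1+u},\qquad g_2(u)=\frac{s_2\log(1+u/s_2)-u}{s_1\log(1+u/s_1)-u}.$$
By the envelopes computed in [3, Lemma 1], the sum capacity is strictly below the UV sum rate exactly when
$$\max\{g_1(0),g_2(q_2)\}<\alpha<\min\{g_2(1),g_1(q_1)\}.$$
For $(s_1,s_2)=(0.1,1)$ this is approximately $0.287<\alpha<0.404$, the range in which [3] found its numerical gap.

## VI. Similar receivers

When $f$ is small, the two messages remain nearly independent along the whole path from one receiver to the other. Part 1 of Theorem 1 then forces every good code to resemble randomized time division.

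**Theorem 3.** Suppose both receivers of a binary input BC are $\kappa$-sensitive at both inputs. Let $L=\sup_{(0,1)}|f'|$, and assume $0<L<C$. Then for every $0\le\lambda\le1$,
$$\mathsf C_\lambda-\mathsf M_\lambda\le5L\Big(\frac{C}{\kappa\log(C/L)}\Big)^{1/12}.$$

For example, fix a channel with positive capacity and positive transition probabilities, and let both receivers be within $\epsilon$ of it. Then $L=O(\epsilon)$, and Lemma 1 gives $\mathsf C_\lambda-\mathsf M_\lambda=o(\epsilon)$ uniformly in $\lambda$.

*Proof.* Take a nonzero pair in the capacity region and the vector given by Theorem 1. Apply Part 1 with $\tau=1/2$ to both receivers and both inputs. Since $\|f\|\le L$,
$$\mathsf E\min_l|X-P_l|\le2\omega,\qquad\omega=\Big(\frac{6C}{\kappa\log(C/L)}\Big)^{1/6}.\tag{15}$$
For $0\le\theta\le\lambda$, put $h_1=-\theta f$ and $h_2=(\lambda-\theta)f-\bar\lambda I_2$. Adding (3b), (3c), and (3d) with weights $\bar\lambda$, $\theta$, and $\lambda-\theta$ gives
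$$\lambda R_1+R_2\le\theta I_1(q)+\bar\theta I_2(q)+\mathsf Eh_1(P_1)+\mathsf Eh_2(P_2).$$

Let $\ell$ be a supporting line of $\mathfrak C[\max\{h_1,h_2\}]$ at $q$. This envelope lies between $0$ and $L\min\{u,\bar u\}$, so $0\le\ell\le L$ on $[0,1]$. Let $B_l$ be the event $\{\eta\le P_l\le1-\eta\}$. Since $\mathsf E[X|P_l]=P_l$,
$$\mathsf Eh_l(P_l)\le L\eta+\mathsf E[\ell(P_l)1_{B_l}]=L\eta+\mathsf E[\ell(X)1_{B_l}].$$
By (15), $\mathsf P(B_1\cap B_2)\le2\omega/\eta$. Summing over $l$ with $\eta=\sqrt\omega$ gives
$$\lambda R_1+R_2\le\theta I_1(q)+\bar\theta I_2(q)+\mathfrak C[\max\{h_1,h_2\}](q)+4L\sqrt\omega.\tag{16}$$

The first three terms of (16) equal the maximum of
$$\theta I(W;Y_1)+\bar\theta I(W;Y_2)+\lambda r_1+r_2$$
over the schemes (2) with input probability $q$. Indeed, values of $W$ assigned to receiver 1 contribute $h_2$, and the others contribute $h_1$. By the minimax theorem, the minimum of this maximum over $\theta$ equals, for some scheme,
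$$\bar\lambda\big(I(W;Y_2)+r_2\big)+\lambda\big(\min_iI(W;Y_i)+r_1+r_2\big).$$
This is $\lambda R_1'+R_2'$ for
$$R_2'=I(W;Y_2)+r_2,\qquad R_1'=\min_iI(W;Y_i)-I(W;Y_2)+r_1.$$
If $R_1'\ge0$, the pair satisfies (2). Otherwise its weighted sum is at most $R_2'\le C_2$. In both cases it is at most $\mathsf M_\lambda$. Finally, $4\cdot6^{1/12}<5$. ∎

We apply this to the P-BC with $A_1=\alpha$, $A_2=1$, and $s_1<s_2$. By [3, Theorem 1], the channel is less noisy, and superposition coding is optimal, unless
$$\alpha=\frac{s_1+k}{s_2+k}\qquad\text{for some }0<k<1.\tag{17}$$
Put $\sigma=(1-\alpha)/(6s_1s_2)$.

**Corollary 2.**

1. If $16<s_1<s_2$, then for every gain in (17), every $\lambda$, and either ordering of the receivers,
$$\mathsf C_\lambda-\mathsf M_\lambda\le60\,\sigma\,\big(\log(s_1/16)\big)^{-1/12}.$$
2. Fix $0<\rho<1$ and let $k=(1+\rho)/3$. As $s_1\to\infty$, uniformly in $s_2>s_1$,
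$$\mathsf C_1=C_2+\sigma\big(\mu(\rho)+o(1)\big),\qquad\mathsf U_1=C_2+\sigma\big(\rho^2/8+o(1)\big).$$
Here $F(u)=u(1-u)(\rho-u)$ and
$$\mu(\rho)=\max_{\mathsf EP=1/2}\min\big\{\mathsf EF^+(P),\ F(\tfrac12)+\mathsf EF^-(P)\big\}<\rho^2/8.$$
Consequently $(\mathsf C_1-\mathsf M_1)/(\mathsf U_1-\mathsf M_1)\to0$.

For $\rho=1/2$, symmetry gives $\mu=\frac12\max F=\sqrt3/72\approx0.0241$. The UV coefficient is $1/32\approx0.0313$.

*Proof.* Direct differentiation gives
$$f''(u)=\frac{(1-\alpha)(u-k)}{(u+s_1)(u+s_2)}.$$
Thus $L\le6\sigma\le1/(s_1s_2)$. From $I_i''(u)=-A_i/(u+s_i)$ we get $1/(16s_2)\le C\le1/(4s_2)$. By Lemma 1 we may take $\kappa=10^{-4}/s_2$. Theorem 3 now gives Part 1.

For Part 2, we have, uniformly in $u$,
$$f=\sigma(F+o(1)),\qquad I_2(u)=\frac{u\bar u+o(1)}{2s_2},\qquad\sigma=o(1/s_2).$$
Hence every $q$ with $I_2(q)\ge C_2-O(\sigma)$ tends to $1/2$. Formula (14) gives $\mathsf M_1=C_2+\sigma(\mu(\rho)+o(1))$, and Part 1 gives the same expansion for $\mathsf C_1$.

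Next,
$$F(u)\le\frac{\rho^2}{4}\bar u,\qquad-F(u)\le\frac{\bar\rho^2}{4}u.$$
Equality holds exactly on $\{\rho/2,1\}$ in the first inequality, and on $\{0,(1+\rho)/2\}$ in the second. The first inequality and (3d) give the upper bound on $\mathsf U_1$.

For the lower bound, take $q=q_2$, and support $P_2$ on the first set and $P_1$ on the second. Since $F(\frac12)+\bar\rho^2/8=\rho^2/8$, the right sides of (3c) and (3d) are both $C_2+\sigma(\rho^2/8+o(1))$. Also $\mathsf E[P_1\bar P_1]+\mathsf E[P_2\bar P_2]\to1/4$.

Replace each $P_l$ by $X$ with probability $\eta$. The right sides of (3a) and (3b) then add up to $(1+\eta+o(1))C_2$, so they do not limit the sum rate. Those of (3c) and (3d) change by $O(\eta\sigma)$. Letting $\eta\to0$ gives the expansion of $\mathsf U_1$.

Finally, $\mathsf EF^+(P)\le\rho^2/8$, with equality only if $P\in\{\rho/2,1\}$. In that case $\mathsf EF^-(P)=0$, while $F(\frac12)<\rho^2/8$. Hence $\mu(\rho)<\rho^2/8$. ∎

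## VII. Final remarks

For binary inputs, the UV bound can certify only those weighted sum capacities that superposition coding achieves. Every other case needs a stronger converse, including the entire sum rate gap found in [3].

We have not determined the capacity region inside the gap. Theorem 2 gives a strict inequality without a numerical margin. The relative error in Theorem 3 decays only logarithmically, so Corollary 2 is an asymptotic statement and is not useful at moderate dark noise.

The obstacle to a complete solution lies in the middle of the path used in Theorem 1. There neither message need be decodable, and the messages may be strongly dependent given the output. Whether randomized time division is exactly optimal for every binary input BC remains open.

## Appendix: Proof of Lemma 1

It suffices to treat $x=0$. We give two constructions of $Q_D$.

### A. An output that is impossible under input 0

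Let the output $y$ have probability $0$ under input $0$ and probability $p>0$ under input $1$. For $D=0$ take $J=T$. Otherwise let $\eta=D/e^2$. When $X=0$, replace the channel output by $y$ with probability $\varepsilon=\eta pP_1P_2$. Let $G$ be the indicator of a replacement, so that $\mathsf P\{G=1\}=p\eta D$.

Write $p_u$ for the output law of the original channel under input $\mathrm{Bern}(u)$. On $\{X=0\}$,
$$\begin{aligned}D_{\rm KL}(Q_D(\cdot|Z)\,\|\,p_{P_1})&=\bar\varepsilon\big[D_{\rm KL}(p_0\|p_{P_1})+\log\bar\varepsilon\big]+\varepsilon\log(\eta P_2)\\&\le D_{\rm KL}(p_0\|p_{P_1})+\varepsilon\log\eta.\end{aligned}$$
On $\{X=1\}$ the channel is unchanged. Now
$$I(Z;J|W_1)\le\mathsf ED_{\rm KL}(Q_D(\cdot|Z)\|p_{P_1}),\qquad I(X;T|W_1)=\mathsf ED_{\rm KL}(p_X\|p_{P_1}).$$
So $\Gamma(W_1)\le p\eta D\log\eta$, and the same bound holds for $W_2$.

The original channel can be simulated from $(J,G)$: keep $J$ if $G=0$, and draw from $p_0$ if $G=1$. Hence $-\Gamma(W_0)\le H(G|J)$. The event $G=1$ implies $J=y$, and $\mathsf P\{J=y\}\le p$. The binary entropy of $u$ is at most $u\log(e/u)$, so
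$$-\Gamma(W_0)\le p\eta D\log\frac{e}{\eta D}.$$
The three bounds add up to $p\eta D\log(e\eta/D)=-pD^2/e^2$. Thus $\kappa=p/e^2$ works.

### B. Two outputs with distinct finite positive likelihood ratios

Let $y$ and $y'$ be such outputs. Denote their probabilities under input $\mathrm{Bern}(u)$ by $a_u$ and $b_u$. Put
$$\phi_u=a_u/b_u,\qquad d=a_1b_0-a_0b_1\ne0,\qquad a_*=\max\{a_0,a_1\}.$$
With $P_0=\mathsf P\{X=1|W_0\}$, define
$$t_i=\frac{\phi_X}{\phi_{P_i}}\ \ (i=0,1,2),\qquad t=t_1t_2,\qquad\xi=b_Xt,\qquad z=\frac{\xi}{a_X}.$$
The variables $t$, $\xi$, and $z$ are bounded functions of $Z$. Let $Q_D$ move probability $\eta\xi$ from $y$ to $y'$, where $0\le\eta\le\eta_0:=1/(2\max z)$.

Under any law of $Z$, the information $I(Z;J)$ is convex in $\eta$ and equals $I(X;T)$ at $\eta=0$. Its derivative there is $-\mathsf E[\xi\log(\phi_X/\phi_{\mathsf EX})]$. Its second derivative is
$$\sum_{j\in\{y,y'\}}\min_c\mathsf E\Big[Q_D(j|Z)\Big(\frac{\xi}{Q_D(j|Z)}-c\Big)^2\Big].$$
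The two ratios are $z/(1-\eta z)$ and $t/(1+\eta t)$. So the second derivative is at most
$$N:=4a_*(\operatorname{osc}z)^2+(\operatorname{osc}t)^2,$$
where $\operatorname{osc}$ is the maximum minus the minimum over all values of $Z$.

Apply the second-order upper bound given $W_1$ and given $W_2$, and apply convexity given $W_0$. This yields
$$\Gamma(W_1)+\Gamma(W_2)-\Gamma(W_0)\le-\eta\,\mathsf E\Big[b_Xt\log\frac t{t_0}\Big]+N\eta^2.$$
For each $i$,
$$\mathsf E[b_Xt_i]=\mathsf E[a_X/\phi_{P_i}]=\mathsf Eb_{P_i}=\mathsf Eb_X.$$
Together with $t\log(t/t_0)\ge t-t_0$, this gives
$$\mathsf E\Big[b_Xt\log\frac t{t_0}\Big]\ge\mathsf E\big[b_X(t_1-1)(t_2-1)\big].$$

This is the step that needs a binary input. Since $\phi_u$ is monotone and $X$ is an endpoint of $[0,1]$, the factors $t_1-1$ and $t_2-1$ have the same sign. On $\{X=0\}$ we have $|t_i-1|=|d|P_i/(b_0a_{P_i})$. The last expectation is therefore at least $c_1D$, where $c_1=d^2/a_*^2$.

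Take $\eta=\eta_1D$ with $\eta_1=\min\{\eta_0,c_1/(2N)\}$. Then (4) holds with $\kappa=c_1\eta_1/2$.

### C. Conclusion

Suppose neither construction applies to a channel with positive capacity. Then every output is possible under input $0$, and all outputs possible under both inputs share one likelihood ratio. The channel is thus a Z-channel revealing $0$. This proves Part 1 for discrete channels. Part 2 follows because the constants in B are continuous in the transition probabilities.

For a Poisson receiver, let $y$ be the arrival of a photon. If $s=0$, construction A gives sensitivity at $0$ with a constant of order $\Delta$.

If $s>0$, construction B applies at both inputs. As $\Delta\to0$, $t$ stays bounded, and
$$c_1\to\frac1{(1+s)^2},\qquad\frac{a_*}{\Delta}\to A(1+s),\qquad A\Delta z\to\frac{X+s}{(P_1+s)(P_2+s)}.$$
So $\eta_1$, and hence the constant in (4), has order $\Delta$. This completes Part 1.

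For $s\ge1$, the last limit is at most $2/s$ and has oscillation at most $3/s^2$. Up to factors $1+o(1)$,
$$c_1\ge\frac1{4s^2},\qquad\eta_0\ge\frac{A\Delta s}4,\qquad N\le\frac{72}{A\Delta s^3}.$$
Hence $c_1\eta_1/2\ge(1+o(1))A\Delta/(4608\,s)$, which proves Part 3. ∎
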